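# A FINITE-WINDOW FREE LUNCH AT ALMOST EVERY LAG: BLOCK INDEPENDENCE AND CONFORMAL COVERAGE FROM WEAKLY DEPENDENT WINDOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At how many lags can a stationary process hide dependence from a window of length $n$? Any one lag $h\ge n$ can hide it completely. We prove that only boundedly many nearby lags can do so at once. Suppose a stationary process on a fixed finite alphabet has i.i.d. $n$-windows, and fix a tolerance. Among any $n$ consecutive lags, however large, at most $B^{O(\log\log B)}$ leave $B+1$ equally spaced observations far from independent in total variation. The count does not depend on $n$, and it can be at least $B^2/4$. For real scores with i.i.d. windows, all but boundedly many of these lags give nearly nominal conformal coverage at every calibration size and rank. Both counts remain bounded if the windows match those of a fixed strongly mixing process. Beyond the window, only stationarity is assumed. For finite-valued block statistics, we also build an upper confidence bound on the lag-averaged discrepancy from independent windows. It is honest for every stationary process, and it tends to zero for all such statistics exactly when the process is weakly mixing. The main proof compresses the distant observations with an arithmetic Kakeya-type set. Its constants are large.

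## 1 INTRODUCTION

Separated-block conformal prediction calibrates on $B$ blocks spaced $h$ apart and predicts the next one. Its miss probability exceeds the exact rank level by at most $\Delta_{B,h}$, the total variation distance between the joint law of the $B+1$ block statistics and the product of their marginals. The difficulty is to justify that $\Delta_{B,h}$ is small.

**Existing routes and their inputs.** Finite-sample analyses assume mixing coefficients (Oliveira et al., 2024; Lee & Matni, 2024; Barber & Pananjady, 2026), functional dependence (Zhai et al., 2026), or Markov structure (Zheng & Proutiere, 2024). Anonymous (2027), called the *source paper* below, asks whether a finite window can replace such inputs and answers no. A de Bruijn process has i.i.d. $n$-windows and maximal discrepancy at lag $2^n$. The source paper therefore turns to an observed Markov state and a contraction condition.

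**The contribution: the obstruction occupies few lags.** In that counterexample the process is matched to the lag. But the analyst chooses the lag and may choose it at random. What matters is how many lags a single process can spoil. For i.i.d. windows and fixed $B$, alphabet and small tolerance, we show that the worst-case fraction has order $1/n$.

- **P1. Boundedly many dependent lags** (Theorem 2.2). A functional of the window law bounds the average of $\Delta_{B,h}$ over any large set of nearby lags, at any distance.
- **P2. Coverage at every rank** (Theorem 2.4). The resulting coverage bound is uniform in $B$ and in the rank.
- **P3. An honest certificate** (Theorem 3.1). Independent short windows and a random lag replace the structural envelope.
- **P4. Sharpness** (Proposition 2.1). The order $1/n$ cannot be improved. The same example gives the fixed-lag minimax risk for every $h\ge n$, including the intermediate regime left open in the source paper.

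Table 1: Claims and their premises. Stationarity is assumed throughout.

| Claim | Further premises | Result |
|---|---|---|
| Boundedly many dependent lags in any $n$ consecutive lags | Finite alphabet; window law of an i.i.d. or fixed strongly mixing process | Corollary 2.3 |
| Boundedly many undercovering lags, over all $B$ and ranks | The same window laws; real scores allowed | Theorem 2.4 |
| Honest bound on the lag-averaged discrepancy | Finite alphabet; independent windows | Theorem 3.1(a) |
| That bound tends to zero | In addition, weak mixing | Theorem 3.1(c) |

**Related work.** Estimators of mixing coefficients are asymptotic (Khaleghi & Lugosi, 2023) or use Markov structure (Grünewälder & Khaleghi, 2026). Our tools come from ergodic theory, coding theory and additive combinatorics. Section 2.5 says what is borrowed from each.

**What this paper is *not*.** It does not certify a prescribed lag or a mixing coefficient, and it gives no finite-sample certificate from a single window. It is consistent with the impossibility theorems of the source paper.

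## 2 BLOCK CALIBRATION AT ALMOST EVERY LAG

### 2.1 SETUP AND ASSUMPTIONS

Let $(S_t)_{t\in\mathbb Z}$ be a strictly stationary score process, and let $A_t=\max(S_t,\dots,S_{t+L-1})$. The *lag* $h$ is the distance between block starts. It equals the gap of the source paper plus $L-1$. Let $A_{(k)}$ be the $k$th smallest of $A_0,A_h,\dots,A_{(B-1)h}$, and put
$$\mu_{B,k,h}=\Pr\{A_{Bh}>A_{(k)}\},\qquad \alpha_{B,k}=\frac{B+1-k}{B+1}.$$

Write $[q]=\{1,\dots,q\}$. For a stationary process $Z$ on $[q]$, $q\ge2$, with marginal $\pi$, put
$$\Delta_{B,h}=\mathrm{TV}\big(\mathcal L(Z_0,Z_h,\dots,Z_{Bh}),\ \pi^{\otimes(B+1)}\big).$$
When $A=Z$, the i.i.d. rank bound gives $\mu_{B,k,h}\le\alpha_{B,k}+\Delta_{B,h}$.

Dependence inside the window is measured by the mutual information
$$\iota_n(r)=I(Z_1;Z_{r+1},\dots,Z_n),\qquad 1\le r\le n.$$
It is a functional of the $n$-window law, and $\iota_n(1)=0$ when that law is i.i.d. Logarithms are natural unless a base is shown. Our exponent is
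$$\gamma_B=\frac1{60\log M_B},\qquad M_B=2\lceil\log_3B\rceil+8,$$
so $1/\gamma_B=O(\log\log B)$ as $B\to\infty$. A *lag set* is a nonempty set $\mathcal H$ of positive integers with $\max\mathcal H-\min\mathcal H\le n$. Its location is unrestricted.

### 2.2 ANY ONE LAG CAN FAIL

**Proposition 2.1** (Planted lags). *Fix $n,B\ge1$.*

*(a) Let $h\ge n$. Among geometrically $\beta$-mixing processes with i.i.d. $n$-windows, $\mu_{B,k,h}$ (with $L=1$) can be arbitrarily close to $1$. Over stationary ergodic binary processes with uniform marginal, the minimax absolute risk for estimating $\Delta_{B,h}$ from any number of independent $n$-windows is exactly $(1-2^{-B})/2$.*

*(b) Fix $\varepsilon<1/2$ and any $n$ consecutive lags. If $B!$ divides $n$, some geometrically $\beta$-mixing binary process with i.i.d. $n$-windows has $\Delta_{B,h}>\varepsilon$ for at least $B^2/4$ of these lags. If instead $B\ge n$, some such process has $\Delta_{B,h}>\varepsilon$ for all of them.*

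*Proof.* Take independent copies $Y^{(0)},\dots,Y^{(h-1)}$ of a stationary, irreducible, aperiodic finite Markov chain $Y$, and set $Z_{jh+c}=Y^{(c)}_j$. A unit time shift permutes the copies and shifts one of them, so $Z$ is stationary. It is geometrically $\beta$-mixing, its $h$-windows are i.i.d., and $(Z_{jh})_j$ has the law of $Y$.

(a) Let $Y$ step from $y$ to $y+1$ modulo $N$, except for a uniform restart with probability $\eta$. Then $\mu_{B,k,h}\ge(1-B/N)(1-\eta)^B$.

Next let $Y$ be a fair bit that flips with probability $\eta$ at each step. As $\eta\downarrow0$, $\Delta_{B,h}\to1-2^{-B}$. The i.i.d. process has the same window law and discrepancy zero, which gives the lower bound on the risk. For the upper bound, as in the source paper, each atom of the joint law has mass $p\le1/2$, so $\min(p,2^{-B-1})\ge2^{-B}p$. Summing gives $\Delta_{B,h}\le1-2^{-B}$, and the constant midpoint estimator attains the stated risk.

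(b) Interleave $n$ copies of the flipping bit. If $n$ divides $jh$ for some $j\in[B]$, then $\Pr\{Z_0=Z_{jh}\}\to1$ as $\eta\downarrow0$, so $\Delta_{B,h}>\varepsilon$ for small $\eta$. When $B\ge n$, this covers every lag. When $B!$ divides $n$, it covers one residue $h\equiv na/j \pmod n$ for each reduced fraction $a/j\in(0,1]$ with $j\le B$. There are at least $\frac12B^2(1-\sum_{p\text{ prime}}p^{-2})\ge B^2/4$ such fractions. □

### 2.3 FEW LAGS CAN FAIL TOGETHER

**Theorem 2.2** (Finite-window free lunch). *Let $Z$ be any stationary process on $[q]$. For all $B\ge1$, all $1\le r\le n$, and every lag set $\mathcal H$ of size $K$,*
$$\frac1K\sum_{h\in\mathcal H}\Delta_{B,h}\ \le\ B\sqrt{\iota_n(r)/2}\ +\ 6B^3\sqrt{r\log q}\;K^{-\gamma_B}.\tag{1}$$

The proof is in Appendix A.3. The idea is that if many lags are dependent, then distant observations predict each window symbol in many ways. We show that the averages of these predictions can be approximated, for all $n$ symbols, after reading only a small fraction of the distant observations. So short a message cannot predict a weakly dependent window.

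The last term of (1) depends on the number of lags and not on their density. We may therefore apply (1) to the set of bad lags itself.

**Corollary 2.3** (Bounded count). *Fix $\varepsilon\in(0,1)$.*

*(a) If the $n$-windows of $Z$ are i.i.d., then among any $n$ consecutive lags at most*
$$\big(6B^3\sqrt{\log q}/\varepsilon\big)^{1/\gamma_B}$$
*have $\Delta_{B,h}>\varepsilon$. For fixed $q$, the average of $\Delta_{B,h}$ over these $n$ lags tends to zero as $n\to\infty$. The convergence is uniform over such processes, the location of the lags, and $B\le n^{1/(400\log\log n)}$.*

*(b) Let $Z^\circ$ be stationary and strongly mixing on $[q]$, at any rate. There is $K_0=K_0(Z^\circ,B,\varepsilon)$ with the following property. For every $n$ and every stationary $Z$ with the $n$-window law of $Z^\circ$, at most $K_0$ of any $n$ consecutive lags have $\Delta_{B,h}>\varepsilon$.*

*Proof.* (a) Apply (1) with $r=1$ to the bad lags. For the average, take $K=n$ and use $\gamma_B\ge1/(120\log\log n)$, valid for $B\le n$ and large $n$.

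(b) Strong mixing makes the future tail $\sigma$-field trivial. By reverse martingale convergence, $I(Z_1^\circ;Z^\circ_{r+1},Z^\circ_{r+2},\dots)\to0$. Fix $r$ for which this is at most $\varepsilon^2/(2B^2)$. If $n\ge r$, then (1) bounds the count by $(12B^3\sqrt{r\log q}/\varepsilon)^{1/\gamma_B}$. Otherwise the count is less than $r$. □

The process $Z$ itself need not be mixing or ergodic. In particular, part (a) applies to every de Bruijn witness of the source paper. For binary processes with i.i.d. windows and fixed $\varepsilon<1/2$, the largest possible count over all $n$ lies between $B^2/4$ and $B^{O(\log\log B)}$.

### 2.4 COVERAGE AT EVERY CALIBRATION SIZE AND RANK

By Proposition 2.1(b), the discrepancy cannot be controlled for all $B$ at once. Coverage can. For a real stationary process $A$, define
$$e(h)=\sup_{B\ge1}\ \max_{1\le k\le B}\ (\mu_{B,k,h}-\alpha_{B,k})_+ .$$
Let $F$ be the marginal distribution function, and let $(V_t)$ be i.i.d. uniform on $(0,1)$ and independent of $A$. For an integer $J\ge2$ set
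$$Z^J_t=\big\lceil J\{F(A_t-)+V_t(F(A_t)-F(A_t-))\}\big\rceil .$$
This process is stationary with uniform marginal on $[J]$. Its window information $\iota^J_n(r)$ is determined by the window law of $A$. The process $Z^J$ is used only in the analysis.

**Theorem 2.4** (All ranks at almost every lag). *For every real stationary $A$, all $J\ge2$ and $1\le r\le n$, and every lag set $\mathcal H$ of size $K$,*
$$\frac1K\sum_{h\in\mathcal H}e(h)\le\frac4J+J^7\sqrt{\iota^J_n(r)/2}+6J^{20}\sqrt r\,K^{-\gamma_{J^6}}.\tag{2}$$
*There are absolute constants $c,C>0$ such that the following hold for $\varepsilon\in(0,1)$.*

*(a) Suppose $A_1$ is independent of $(A_{r+1},\dots,A_n)$. Among any $n$ consecutive lags, at most $(2r/\varepsilon)^{C\log\log(16/\varepsilon)}$ have $e(h)>\varepsilon$. If $n\ge3$ and the lag is drawn uniformly from these $n$ lags, independently of $A$, then for all $B$ and $k$,*
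$$\Pr\{A_{Bh}>A_{(k)}\}\le\alpha_{B,k}+C\sqrt r\;n^{-c/\log\log n}.$$

*(b) Suppose $A$ has the $n$-window law of a stationary, strongly mixing process $A^\circ$. Among any $n$ consecutive lags, the number with $e(h)>\varepsilon$ is bounded in terms of $A^\circ$ and $\varepsilon$ alone.*

The proof is in Appendix A.4. Part (a) applies with $r=L\le n$ whenever $n+L-1$ consecutive scores are i.i.d.

### 2.5 CLOSEST RESULTS AND WHAT IS BORROWED

- **Dependent conformal prediction.** Applied to $(A_{jh})_j$, Corollary 1 of Barber & Pananjady (2026) gives $e(h)\le2\beta_A(h)$, where $\beta_A$ is the $\beta$-mixing coefficient. *Not implied:* for $h\ge n$, neither this coefficient nor their finer switch coefficient is determined by the window. The $\beta$-mixing bound is vacuous at every lag of a de Bruijn process.
- **Multiple weak mixing.** Furstenberg (1977) proves that a fixed weakly mixing process has $\Delta_{B,h}\to0$ outside a set of lags of density zero. *Borrowed:* Theorem 3.1(c) uses a finite form of the standard van der Corput proof (Bergelson, 1987). *Not implied:* the theorem gives no count of exceptional lags, and its premise concerns the whole process.
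- **Sampling and Gaussian width.** Katz & Trevisan (2000) bound locally decodable codes by sampling a codeword and counting information. Briët & Gopi (2020) bound related Gaussian widths. *Borrowed:* Lemma A.2 follows the first scheme. It is also a quantitative relative of the disjointness of independent and zero-entropy processes (Furstenberg, 1967). *Not implied:* these sampling and width methods give exponents of order $1/B$.
- **Arithmetic Kakeya sets.** Green & Ruzsa (2019, Theorem 1.2) use quadratic residues to build small sets containing a progression of each difference, with an exponent saving of order $1/\log\log B$. Dahia (2026) applies these sets to Szemerédi's theorem with random differences. Saengrungkongka (2026) studies the related sets that contain a progression leading to each prescribed point. *Borrowed:* Lemma A.1 is the Green–Ruzsa construction with point and difference exchanged, and random dilation also appears in their paper. *New here:* inequality (1), for an arbitrary lag set and an arbitrary continuation of the window, and its statistical consequences.

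## 3 A FAIL-CLOSED CERTIFICATE FROM SHORT WINDOWS

We now replace knowledge of the window law by data. Let $Z$ be a *finite block statistic*, meaning a fixed $[q]$-valued function of finitely many consecutive scores. An example is $A_t$ rounded upward to a finite grid that ends in $+\infty$.

Fix $B$ and $K\le n$. For arrays $g_1,\dots,g_B:\mathbb Z\to[q]$, write
$$z_{x,d}=\big(g_1(x+d),\,g_2(x+2d),\dots,g_B(x+Bd)\big).$$
A *test* $G_d$ maps $[q]^B$ to subsets of $[q]$. For $w\in[q]^n$ and a law $\nu$ on $[q]$, define
$$T(w,\nu)=\max_{g,\,G_1,\dots,G_K}\ \frac1{nK}\sum_{x=1}^n\sum_{d=1}^K\Big[\mathbf 1\{w_x\in G_d(z_{x,d})\}-\nu\big(G_d(z_{x,d})\big)\Big].$$
This is a finite maximum. It measures how well any distant data could predict the window $w$ along $K$ consecutive lags.

Given independent $n$-windows $W^1,\dots,W^m$ of $Z$, let $\hat\pi$ be their pooled symbol frequencies. For $\delta\in(0,1)$ set
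$$U=B\Big(\frac1m\sum_{j=1}^mT(W^j,\hat\pi)+2t\Big),\qquad t=\sqrt{\frac{\log(2^q/\delta)}{2m}}.$$

**Theorem 3.1** (Honest and complete certificate).

*(a) For every stationary process, with probability at least $1-\delta$,*
$$\frac1K\sum_{d=1}^K\Delta_{B,h_0+d}\le U\qquad\text{simultaneously for all }h_0\ge0.$$

*(b) For every $1\le r\le n$, $\mathbb EU$ is at most the right side of (1) plus $B\sqrt{rKq^{B+1}/n}+3Bt$.*

*(c) Fix $\delta$. If the score process is weakly mixing, then $\mathbb EU\to0$ as $K,n,m\to\infty$, for every fixed $B$ and finite block statistic. If it is not weakly mixing, there is a finite block statistic for which, already at $B=1$, no bound satisfying (a) tends to zero in probability.*

The proof is in Appendix A.5.

**Release rule.** Draw $h$ uniformly from $\{h_0+1,\dots,h_0+K\}$. Assume that $h$, the evidence windows and the calibration/test path are independent. Release the rank-$k$ threshold of $Z$ if $\alpha_{B,k}+\delta+U\le\tau$, and otherwise return $+\infty$. On the event in (a), the miss probability given the evidence is at most $\alpha_{B,k}+U$. Hence
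$$\Pr\{\text{release and miss}\}\le\tau$$
for every stationary process. If $\tau>\alpha_{B,k}+\delta$, the release probability tends to one for every weakly mixing process. This guarantee has the form of Theorem A.1 of the source paper. Independent windows and a random lag take the place of its Markov, emission and contraction premises.

*Remark 3.2 (Several windows are necessary).* With probability $p=1/(2m)$ let $Z$ be a constant fair bit, and otherwise let it be i.i.d. fair bits. Then $\Delta_{B,h}=p(1-2^{-B})$ at every lag. All $m$ windows come from the i.i.d. component with probability at least $1/2$. So on i.i.d. data, any bound satisfying (a) is at least $(1-2^{-B})/(2m)$ with probability at least $1-2\delta$.

## 4 LIMITATIONS AND CONCLUSION

The constants in (1) and (2) make them vacuous at ordinary window lengths, and we give no efficient algorithm for $T$. The release guarantee averages over the lag and needs independent windows. It remains open whether the count in Corollary 2.3(a) is polynomial in $B$.

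Within these limits, the finite-window question has two answers. An i.i.d. window says nothing about dependence at a chosen distant lag. It forces near independence at all but a bounded number of any $n$ consecutive lags.

# APPENDIX

## A PROOFS

### A.1 PROGRESSIONS FROM EVERY POINT THROUGH SMALL SETS

Let $\mathbb T=\mathbb R/\mathbb Z$, identified with $[0,1)$, and write $M=M_B$.

**Lemma A.1.** *There are Borel sets $\Gamma\subset\mathbb T^2$ and $E_1,\dots,E_B\subset\mathbb T$, and a number $\rho\ge M^{-3M}$, such that:*

1. *for every $s\in\mathbb T$, the section $\{v:(s,v)\in\Gamma\}$ has measure $\rho$;*
2. *if $(s,v)\in\Gamma$, then $s+iv\in E_i$ for all $i\in[B]$;*
3. *each $E_i$ has measure at most $e^{-M/5}$.*

*Proof.* Let $Q$ be the product of the first $M$ odd primes, and put $\rho=1/(BQ)$. For $j\ge2$ the $j$th prime is at most $j^2$. Also $B\le3^{M/2}$. Since $M\ge8$,
$$BQ\le\big(\sqrt3(M+1)^2\big)^M\le M^{3M}.$$
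Working modulo one, set
$$\Gamma=\Big\{(s,v):v\in\frac{\lfloor Qs\rfloor^2}{Q}+[0,\rho)\Big\},\qquad E_i=\bigcup_{a=0}^{Q-1}\Big(\frac{a+ia^2}{Q}+\Big[0,\frac2Q\Big)\Big).$$
Property 1 is immediate. Property 2 follows by taking $a=\lfloor Qs\rfloor$ and using $i\rho\le1/Q$.

Modulo an odd prime $p$ that does not divide $i$, the quadratic $a+ia^2$ takes $(p+1)/2\le2p/3$ values. At most $\log_3B\le M/2-4$ odd primes divide $i$. By the Chinese remainder theorem, $E_i$ has measure at most
$$2(2/3)^{M/2+4}\le(2/3)^{M/2}\le e^{-M/5}.\qquad\square$$

### A.2 THE COMPRESSION LEMMA

**Lemma A.2.** *Let $W=(Z_1,\dots,Z_n)$ be a window of a stationary process on $[q]$ with marginal $\pi$. Let $D$ be a set of $K\ge1$ integers of diameter at most $n$. Let the arrays $g=(g_1,\dots,g_B)$ and the tests $G=(G_d)_{d\in D}$ be random, with any joint law with $W$. Then for $1\le r\le n$,*
$$\mathbb E\,\frac1{nK}\sum_{x\in[n]}\sum_{d\in D}\Big[\mathbf 1\{Z_x\in G_d(z_{x,d})\}-\pi\big(G_d(z_{x,d})\big)\Big]\le\sqrt{\frac{\iota_n(r)}2}+\sqrt{\frac{rH(G)}{2n}}+6B^2\sqrt{r\log q}\,K^{-\gamma_B},\tag{3}$$
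*where $H(G)$ is the Shannon entropy of $G$.*

*Proof.* Put $Y_x(a)=K^{-1}\sum_{d\in D}\mathbf 1\{a\in G_d(z_{x,d})\}\in[0,1]$. The left side of (3) is the average over $x\in[n]$ of
$$\mathbb E\Big[Y_x(Z_x)-\sum_a\pi(a)Y_x(a)\Big].\tag{4}$$

**Step 1: select progressions.** Let $\ell=\lfloor\log K/(6M\log M)\rfloor$, which may be zero. Since $\rho\ge M^{-3M}$ and $M\le2\log_3B+10$,
$$\rho^\ell\ge K^{-1/2},\qquad e^{-M\ell/5}\le e^{M/5}K^{-2\gamma_B}\le e^2B\,K^{-2\gamma_B}.\tag{5}$$
Draw $\theta,\xi,\zeta$ uniformly from $\mathbb T^\ell$, independently of each other and of $(W,g,G)$. Define
$$\chi_{x,d}=\mathbf 1\{(\theta_jx+\xi_j,\ \theta_jd+\zeta_j)\in\Gamma\text{ for all }j\in[\ell]\}.$$

Fix $x$ and $d\ne d'$. The vectors $\theta x+\xi$, $\theta d+\zeta$ and $\theta$ are independent and uniform. Multiplication by $d'-d$ preserves the uniform law. Hence $\theta x+\xi$, $\theta d+\zeta$ and $\theta d'+\zeta$ are also independent and uniform. By property 1, the variables $(\chi_{x,d})_{d\in D}$ are pairwise independent with mean $\rho^\ell$.

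Set
$$\hat Y_x(a)=\min\Big\{1,\ \frac1{K\rho^\ell}\sum_{d\in D}\chi_{x,d}\mathbf 1\{a\in G_d(z_{x,d})\}\Big\}.$$
Given $(W,g,G)$, the untruncated expression has mean $Y_x(a)$ and variance at most $1/(K\rho^\ell)$. Truncation can only reduce its error. Thus, for every $a$,
$$\mathbb E\big[\,|\hat Y_x(a)-Y_x(a)|\ \big|\ W,g,G\big]\le K^{-1/4}.$$
Replacing $Y$ by $\hat Y$ in (4) therefore costs at most $2K^{-1/4}$.

**Step 2: the selected progressions read few symbols.** Let
$$R_i=\{y\in[n]+iD:\ \theta_jy+\xi_j+i\zeta_j\in E_i\text{ for all }j\in[\ell]\},$$
where $iD=\{id:d\in D\}$. We have
$$\theta(x+id)+\xi+i\zeta=(\theta x+\xi)+i(\theta d+\zeta).$$
By property 2, $\chi_{x,d}=1$ implies $x+id\in R_i$ for every $i$. Hence all the functions $\hat Y_x$ are determined by the single message
$$\Xi=\big(\theta,\xi,\zeta,\ G,\ g_1|_{R_1},\dots,g_B|_{R_B}\big).$$

The set $[n]+iD$ has at most $(i+1)n$ points. By property 3, each lies in $R_i$ with probability at most $e^{-M\ell/5}$. So $\mathbb E\sum_i|R_i|\le2B^2ne^{-M\ell/5}$. The triple $(\theta,\xi,\zeta)$ is independent of $W$ and determines the sets $R_i$. Conditioning on it and using (5) gives
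$$I(W;\Xi)\le H(G)+2e^2B^3\,n\,K^{-2\gamma_B}\log q.\tag{6}$$

**Step 3: a short message predicts few symbols.** Let $X=(X_1,\dots,X_s)$ list in order the window coordinates in one residue class modulo $r$. The chain rule and stationarity give
$$\sum_jH(X_j)-H(X)=\sum_jI(X_j;X_{j+1},\dots,X_s)\le s\,\iota_n(r).$$
Also $\sum_jH(X_j\mid\Xi)\ge H(X\mid\Xi)$. Therefore $\sum_jI(X_j;\Xi)\le s\,\iota_n(r)+I(W;\Xi)$. Summing over the $r$ classes yields
$$\frac1n\sum_{x=1}^nI(Z_x;\Xi)\le\iota_n(r)+\frac rn\,I(W;\Xi).\tag{7}$$

The function $\hat Y_x$ takes values in $[0,1]$ and is determined by $\Xi$. By Pinsker's inequality,
$$\mathbb E\Big[\hat Y_x(Z_x)-\sum_a\pi(a)\hat Y_x(a)\Big]\le\mathrm{TV}\big(\mathcal L(Z_x,\Xi),\pi\otimes\mathcal L(\Xi)\big)\le\sqrt{I(Z_x;\Xi)/2}.$$
Average over $x$, and apply Jensen's inequality, (7) and (6). The left side of (3) is at most
$$\sqrt{\iota_n(r)/2}+\sqrt{rH(G)/(2n)}+eB^{3/2}\sqrt{r\log q}\,K^{-\gamma_B}+2K^{-1/4}.$$
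Since $\gamma_B\le1/4$ and $e+2/\sqrt{\log2}<6$, this proves (3). □

### A.3 PROOF OF THEOREM 2.2

Define
$$\lambda_h=\mathrm{TV}\big(\mathcal L(Z_0,Z_h,\dots,Z_{Bh}),\ \pi\otimes\mathcal L(Z_h,\dots,Z_{Bh})\big).$$
The laws $\pi^{\otimes j}\otimes\mathcal L(Z_{jh},\dots,Z_{Bh})$, for $0\le j\le B$, run from the joint law to the product law. By stationarity and marginalization, consecutive ones are at most $\lambda_h$ apart. Thus
$$\Delta_{B,h}\le B\lambda_h.\tag{8}$$

Let $G^*_h(z)$ be the set of $a$ with $\Pr\{Z_0=a\mid(Z_h,\dots,Z_{Bh})=z\}>\pi(a)$, taken to be empty if $z$ has probability zero. For every $x$, stationarity gives
$$\lambda_h=\mathbb E\Big[\mathbf 1\{Z_x\in G^*_h(Z_{x+h},\dots,Z_{x+Bh})\}-\pi\big(G^*_h(Z_{x+h},\dots,Z_{x+Bh})\big)\Big].\tag{9}$$
Apply Lemma A.2 with $D=\mathcal H$, $g_i(y)=Z_y$ and $G=G^*$. These tests are deterministic, so $H(G)=0$. By (9), the left side of (3) is $K^{-1}\sum_{h\in\mathcal H}\lambda_h$. Now (8) gives (1). □

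### A.4 PROOF OF THEOREM 2.4

Fix $h$. Write $Z=Z^J$, and let $\Delta$ be the discrepancy $\Delta_{J^6,h}$ of this process. We claim that
$$e(h)\le4/J+J\Delta.\tag{10}$$
Since $A_s<A_t$ implies $Z_s\le Z_t$, a miss implies $Z_{Bh}\ge Z_{(k)}$.

*Case $B\le J^6$.* Under the product law, $Z_{Bh}>Z_{(k)}$ has probability at most $\alpha_{B,k}$, and equality has probability $1/J$. Marginalization gives $\Delta_{B,h}\le\Delta$. Hence $\mu_{B,k,h}\le\alpha_{B,k}+1/J+\Delta$.

*Case $B>J^6$.* If $k/B\le1/J$, then $1-\alpha_{B,k}\le1/J$ and there is nothing to prove. Otherwise put $j=\lfloor Jk/B\rfloor-1$ and $u=j/J$, so that $1/J\le k/B-u<2/J$. Let $\hat u$ be the fraction of calibration symbols that are at most $j$. A miss implies that $Z_{Bh}>j$ or $\hat u\ge k/B$. The first event has probability $1-u\le\alpha_{B,k}+2/J$.

For the second event, split the calibration symbols into consecutive groups of size $J^4$. The remainder is a fraction at most $J^4/B\le J^{-2}$. Each group has law within $\Delta$ of the product law. So its frequency of symbols at most $j$ differs from $u$ by at most $1/(2J^2)+\Delta$ in mean absolute value. It follows that
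$$\mathbb E|\hat u-u|\le\frac3{2J^2}+\Delta.$$
By Markov's inequality, $\Pr\{\hat u\ge k/B\}\le3/(2J)+J\Delta$. This proves (10).

Average (10) over $\mathcal H$ and apply (1) with $B=J^6$ and $q=J$. Since $\sqrt{\log J}\le J$, this gives (2).

(a) Here $\iota^J_n(r)=0$. Take $J=\lceil8/\varepsilon\rceil$ and apply (2) to the bad lags. Their number is at most $(12J^{20}\sqrt r/\varepsilon)^{1/\gamma_{J^6}}$, which has the stated form.

For the random lag, take $K=n$, $c=1/2520$ and $J=\lfloor n^{c/\log\log n}\rfloor$. For large $n$ we have $J\ge2$ and $\gamma_{J^6}\ge1/(120\log\log n)=21c/\log\log n$. The right side of (2) is then at most $14\sqrt r\,n^{-c/\log\log n}$. Enlarging $C$ covers the remaining $n\ge3$.

(b) Take $J=\lceil12/\varepsilon\rceil$. The quantized version of $A^\circ$ is strongly mixing, because $(V_t)$ is i.i.d. and independent of $A^\circ$. As in Corollary 2.3(b), one value of $r$ makes the middle term of (2) at most $\varepsilon/3$ for all $n\ge r$. The count is then at most $\max\{r,(18J^{20}\sqrt r/\varepsilon)^{1/\gamma_{J^6}}\}$. □

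### A.5 PROOF OF THEOREM 3.1

Put $\bar T=\mathbb E\,T(W^1,\pi)$. From the definition, $0\le T\le1$ and $|T(w,\nu)-T(w,\nu')|\le\mathrm{TV}(\nu,\nu')$.

**(a)** In the maximum defining $T((Z_1,\dots,Z_n),\pi)$, one admissible choice is $g_i(y)=Z_{y+ih_0}$ and $G_d=G^*_{h_0+d}$. By (8) and (9),
$$\frac1K\sum_{d=1}^K\Delta_{B,h_0+d}\le B\bar T\qquad\text{for every }h_0\ge0.$$
Apply the one-sided Hoeffding inequality, across the $m$ windows, to the mean of $T(W^j,\pi)$ and to $\hat\pi(E)$ for each nonempty proper subset $E\subset[q]$. This gives fewer than $2^q$ failure events, each of probability at most $e^{-2mt^2}=\delta2^{-q}$. Outside them, $\bar T\le m^{-1}\sum_jT(W^j,\pi)+t$ and $\mathrm{TV}(\hat\pi,\pi)\le t$. Hence $B\bar T\le U$.

**(b)** We have $\operatorname{Var}\hat\pi(a)\le\pi(a)/m$, so $\mathbb E\,\mathrm{TV}(\hat\pi,\pi)\le\frac12\sqrt{q/m}\le t$. Therefore
$$\mathbb EU\le B(\bar T+3t).\tag{11}$$
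Apply Lemma A.2 with $D=[K]$, taking $(g,G)$ to be a maximizer for $T(W^1,\pi)$. The left side of (3) is then $\bar T$. Counting tests gives $H(G)\le Kq^{B+1}\log2$, and (b) follows.

**(c)** Suppose the score process is weakly mixing. Let $f(0)$ be a bounded real function of its path, and let $f(x)$ be the shift of $f(0)$ by $x$. Define
$$\mathcal N_b(f)=\sup_{|u_0|,\dots,|u_b|\le1}\Big|\frac1{nK}\sum_{x\in[n]}\sum_{d\in[K]}f(x)\,u_0(d)\prod_{i=1}^bu_i(x+id)\Big|,$$
where the supremum is over real functions on $\mathbb Z$. We show by induction on $b$ that $\mathbb E\mathcal N_b(f)\to0$ as $K,n\to\infty$ whenever $\mathbb Ef(0)=0$. For $b=0$ this is the mean ergodic theorem.

For $b\ge1$, fix $N$. For $j\in[N]$, replacing $(x,d)$ by $(x-bj,d+j)$ in the summand changes the average by at most $2\|f\|_\infty(bN/n+N/K)$. It leaves $x+bd$ unchanged. Average over $j$, and apply Cauchy–Schwarz in $(x,d)$ to remove $u_b$. Expanding the square gives
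$$\mathcal N_b(f)^2\le\frac1{N^2}\sum_{j,j'\in[N]}\mathcal N_{b-1}(f_{j,j'})+o(1),\qquad f_{j,j'}(x)=f(x-bj)f(x-bj'),$$
with a deterministic error term. Apply the induction hypothesis to each $f_{j,j'}$ minus its mean. This yields
$$\limsup_{K,n\to\infty}\mathbb E\mathcal N_b(f)^2\le\frac1{N^2}\sum_{j,j'\in[N]}\big|\mathbb E[f(0)f(b(j-j'))]\big|.$$
By weak mixing, the right side tends to zero as $N\to\infty$. This completes the induction.

Put $f_a(x)=\mathbf 1\{Z_x=a\}-\pi(a)$. The summand in $T((Z_1,\dots,Z_n),\pi)$ equals
$$\sum_{a\in[q]}\sum_{z\in[q]^B}f_a(x)\,\mathbf 1\{a\in G_d(z)\}\prod_{i=1}^B\mathbf 1\{g_i(x+id)=z_i\}.$$
Hence $\bar T\le q^B\sum_a\mathbb E\mathcal N_B(f_a)\to0$, and (11) gives $\mathbb EU\to0$.

Conversely, suppose the process is not weakly mixing. Weak mixing can be checked on a generating algebra. So there are events $C_0,D_0$, each depending on finitely many scores, whose time shifts $C_t,D_t$ satisfy
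$$\frac1K\sum_{h=1}^K\big|\Pr(C_0\cap D_h)-\Pr(C_0)\Pr(D_0)\big|\not\to0.$$
For $Z_t=(\mathbf 1_{C_t},\mathbf 1_{D_t})$, the $h$th term is at most $\Delta_{1,h}$. A bound satisfying (a) is at least this average with probability at least $1-\delta$. It therefore cannot tend to zero in probability. □
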